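# How Much Can a Spot Market Add to a Fixed Price?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abhishek, Kash and Key model a cloud provider who sells an uncongested service at a fixed price and may add a spot market in which jobs bid for priority. Jobs have private values, drawn from $n$ classes, and private linear waiting costs. Service is costless to the provider. We ask by what factor the spot market can raise revenue above that of the best fixed price. With arbitrary waiting cost distributions, $n\ge2$ and an $M/M/k$ spot market, the supremum is exactly $2+(n-2)k/(k+1)$. The factor is at most $e$, whatever the number of classes, if each class has a log-concave cost distribution function and the ratio of waiting cost to value does not rise with value in the reversed hazard rate order. This bound covers all mechanisms that screen jobs by payments and delays, and it is tight for that family. For power-law costs with exponent $\alpha>1$, the exact factor for that family is $(1+1/\alpha)^\alpha(1+\alpha)^{-1/\alpha}$.

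## 1 Introduction

Cloud providers sell the same machines in two ways. Under *pay as you go* (PAYG), a job pays a posted price and runs at once. In a *spot market*, it bids for priority and may be interrupted. Offering both attracts jobs that cannot afford the posted price, but it also gives a discount to patient jobs that can.

Abhishek, Kash and Key [1] characterized the equilibrium of this hybrid. They proved that PAYG alone earns more whenever every value class uses PAYG at the hybrid's optimal price, and they conjectured that the ranking holds far more widely. The hybrid won none of their random experiments. In an example designed to favor it, it won by about 6%.

A provider who keeps to a fixed price would want to know how much is at stake in the exceptions. We answer this question in their model, where waiting costs are linear and PAYG has neither congestion nor operating costs. There are four results.

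(i) We find the largest possible ratio of hybrid revenue to optimal PAYG revenue with $n\ge2$ classes, for any continuous, strictly increasing waiting-time function (Theorem 1). For an $M/M/k$ spot market it is
$$2+(n-2)\frac{k}{k+1}.$$
For the parallel $M/M/1$ queues simulated in [1] it is $(n+2)/2$.

(ii) Two distributional assumptions remove the dependence on $n$: log-concave cost distribution functions, and cost-to-value ratios that do not rise with value in the reversed hazard rate order. A fixed price then earns at least $1/e$ of the revenue of any mechanism based on payments and delays (Theorem 2). Nothing is assumed about values or arrival rates. The assumptions hold for gamma, Weibull and lognormal costs, whether independent of value or proportional to it. Neither assumption alone gives a constant bound.

(iii) For power-law costs with exponent $\alpha>1$, the largest ratio over these mechanisms is exactly $(1+1/\alpha)^\alpha(1+\alpha)^{-1/\alpha}$ (Theorem 3). Hence $e$ cannot be improved.

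(iv) For log-concave costs proportional to value, one random price secures $1/e$ of such a mechanism's revenue and welfare from every class at once (Theorem 4). If mechanisms may also reject jobs at random, a fixed price earns at least $1/3$ of their revenue, under log-concavity and a weaker ordering of the classes (Theorem 5).

### 1.1 Related Work

Priority auctions in queues were analyzed by Lui [13], Hassin [11], and Afèche and Mendelson [3]. Afèche [2] showed that deliberate delay can raise revenue, as damaging a good does in Deneckere and McAfee [6]. Dierks and Seuken [8] added provider costs and idle capacity to the model of [1], and gave a condition under which a spot market raises profit. Bergquist and Elmachtoub [5] prove guarantees for a static price in a queue against a different benchmark, namely prices that depend on the queue length.

Haghpanah and Hartline [10] and Yang [15] give conditions under which damage or costly screening is useless. Here Yang's condition asks that waiting cost fall stochastically as the net value of immediate service rises. It fails whenever $n\ge2$. Jobs with net value just below the second-highest class value include some with almost no waiting cost, while jobs with net value just above it do not.

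Closest to our work is that of Liu, Shan and Wang [12]. They show that a menu of $\ell$ price–delay pairs earns at most $\ell$ times the best fixed price, and that this is tight when delays can be chosen freely. Theorem 1 gives the exact answer when the delays must come from equilibrium congestion. Theorems 2 and 3 give tight constants that depend neither on the menu size nor on the number of classes.

We borrow several ideas. The description of a menu by a concave function appears in [12], as does the use of widely separated equal-revenue classes. Writing a one-dimensional mechanism as a random price rests on Myerson [14]. The inequality behind the constant $1/e$ is classical [4], and is used for monopoly pricing in [7]. Theorem 5 uses the decomposition of types into monotone paths from [10, 15]. The step that makes Theorem 2 possible is Lemma 3, which splices the cost distributions of the classes into a single one.

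## 2 Model

Scale time so that the mean service time is $1$. A *market* has $n$ classes, with values $v_1>\dots>v_n>0$ and arrival rates $\lambda_i>0$. The waiting cost of a class $i$ job has cdf $F_i$, with a density that is positive on $(0,v_i)$. A job's class and cost are private.

The *waiting time* of a job is its total time in the system. A job with cost $c$, expected waiting time $w$ and expected payment $m$ obtains $v_i-cw-m$. Balking gives $0$. Jobs with $c>v_i$ never buy, so we delete them and rescale to have $F_i(v_i)=1$. We call $v_i-c$ the *net value* of the job.

**Modeling PAYG:** A job pays $p$ in expectation and has waiting time $1$. Revenue per unit time is
$$R^{PAYG}(p)=p\sum_i\lambda_iF_i(v_i-p),\qquad R^*=\max_pR^{PAYG}(p).$$

**Modeling the spot market:** If spot jobs of higher priority arrive at rate $z$, a job has expected waiting time $W(z)$. The *waiting-time function* $W:[0,\kappa)\to[1,\infty)$ is continuous and strictly increasing, with $W(0)=1$. Put
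$$L(z)=\int_0^z\big(W(y)-1\big)\,dy.$$

In a preemptive $M/M/k$ queue, $\kappa=k$, and the jobs above any priority level form an $M/M/k$ queue of their own. By Little's law, $L(z)$ is the mean number queued at load $z$, which is convex in $z$ [9]. Erlang's formula gives
$$L(z)=\frac{z^{k+1}}{(k-1)!\,(k-z)\,D(z)},\qquad D(z)=\sum_{j=0}^{k-1}(k-j)\frac{z^j}{j!}.\tag{1}$$
For $k$ parallel $M/M/1$ queues with random routing, $W(z)=(1-z/k)^{-2}$.

**Modeling the hybrid:** We use the description of equilibrium in [1, Lemma 5 and Theorem 2]. It applies to auctions without a reserve price in which higher waiting costs receive strictly higher priority. Given a PAYG price $p>0$, there are cutoffs $s_1,\dots,s_n$. A class $i$ job uses the spot market if $c<s_i$, uses PAYG if $s_i\le c\le v_i-p$, and otherwise balks. Define
$$z(c)=\sum_i\lambda_i\,[F_i(s_i)-F_i(c)]^+,\qquad T(c)=\int_0^cW(z(t))\,dt.\tag{2}$$
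A spot job pays $T(c)-cW(z(c))$. The cutoffs are the unique solution, with $z(0)<\kappa$, of
$$T(s_i)=\min(v_i,\;p+s_i),\qquad i=1,\dots,n.\tag{3}$$
We write $R^H(p)$ for the total equilibrium revenue.

## 3 Mechanism Design

A *delay mechanism* is one in which each job either balks or submits a bid, and each bid leads to service with expected waiting time $w\ge1$ and expected payment $m\ge0$. In equilibrium, the pair $(w,m)$ depends only on the bid. Examples include PAYG, hybrids with or without reserve prices, and menus of artificial delays.

A *tariff* is a continuous concave function $T:[0,\infty)\to[0,\infty)$ whose right derivative $T'$ is at least $1$. Its payment function
$$m_T(c)=T(c)-cT'(c)$$
is nonnegative and nondecreasing on $(0,\infty)$. Define $b_i$ by $T(b_i)=v_i$, with $b_i=0$ if $T(0)\ge v_i$.

**Lemma 1.** *For each equilibrium of a delay mechanism there is a tariff $T$ such that, apart from a null set of jobs, a class $i$ job is served exactly when $c<b_i$, and then waits $T'(c)$ and pays $m_T(c)$. The revenue is*
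$$R(T)=\sum_i\lambda_i\int_0^{b_i}m_T\,dF_i.$$
*Every tariff arises in this way.*

*Proof.* Let $T(c)$ be the infimum of $cw+m$ over all bids. This is a tariff. A job enters if $T(c)<v_i$ and balks if $T(c)>v_i$. An optimal bid gives a supporting line of $T$ at $c$, which is the tangent for all but countably many $c$. Conversely, the provider can offer the tangents of a given tariff as a menu, by delaying PAYG service. ∎

We write $R^{OPT}=\sup_TR(T)$.

## 4 PAYG and Spot Market Analysis

### 4.1 Revenue in the hybrid market

Put $U(c)=T(c)-c$. This is the part of its net value that a served job gives up, in money or in delay. The division between money and delay is governed by
$$\gamma(z)=1-\frac{L(z)}{zL'(z)},\qquad g(z)=z\gamma(z)=\int_0^z\Big(1-\frac{L'(y)}{L'(z)}\Big)dy,\qquad g(0)=0.$$
The integral shows that $g$ is nondecreasing and that $0\le g(z)\le z$.

**Lemma 2.** *The function $T$ in (2) is the tariff of the hybrid. Let $s=\max_is_i$, and let $a$ be the arrival rate into PAYG. All PAYG jobs have cost at least $s$, and if $a>0$ then $U=p$ on $[s,\infty)$. Moreover,*
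$$R^H(p)=ap+\int_0^sg(z(c))\,U'(c)\,dc.\tag{4}$$

*Proof.* The function $T$ is a tariff because $W(z(c))$ is nonincreasing and at least $1$. Since $U'(c)=L'(z(c))$, the function $U$ increases strictly on $[0,s]$ and is constant afterwards. By (3), $U(s)\le p$.

If $v_i>p+s_i$, then $U(s_i)=p$, so $s_i=s$ and $T(c)=p+c$ for $c\ge s$. Otherwise $T(s_i)=v_i$. In both cases, participation and payments are as in Lemma 1.

The costs of spot jobs are distributed according to the measure $-dz(c)$, and each such job pays $U(c)-cL'(z(c))$. Integrating both terms by parts gives spot revenue
$$\int_0^s\big[z(c)L'(z(c))-L(z(c))\big]\,dc,$$
which is the integral in (4). ∎

### 4.2 The largest gain from a spot market

Let $\Gamma_n(W)$ be the supremum of $R^H(p)/R^*$ over all markets with $n$ classes and all hybrid equilibria, at any price $p$.

**Theorem 1.** *For every waiting-time function $W$ and every $n\ge2$,*
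$$\Gamma_n(W)=1+\sup_{0<z_2\le\dots\le z_n<\kappa}\ \sum_{i=2}^n\gamma(z_i)\Big(1-\frac{z_i}{z_{i+1}}\Big),\qquad z_{n+1}=\infty.\tag{5}$$
*This value is approached by markets in which each $F_i$ is a truncated normal distribution.*

*Proof.* We prove the upper bound here. The construction is in Appendix A.

Let $b_{n+1}=0$, and put
$$u_i=U(b_i),\qquad Q_i=\sum_{j\le i}\lambda_jF_j(b_j),\qquad z_i=z(b_{i+1}).$$
Then $u_1\ge\dots\ge u_n>u_{n+1}=0$ and $z_1\le\dots\le z_n<\kappa$. A served job with cost above $b_{i+1}$ belongs to a class $j\le i$, so $z_i\le Q_i$. Each served job of such a class has net value at least $v_j-b_j=u_j\ge u_i$, so it would buy at the fixed price $u_i$. Hence
$$u_iQ_i\le R^*.\tag{6}$$
Splitting the integral in (4) at the points $b_i$ gives
$$R^H(p)\le\big[ap+z_1u_1\big]+\sum_{i=2}^ng(z_i)(u_i-u_{i+1}).\tag{7}$$

The bracket is at most $R^*$. If $z_1=0$, this follows from $ap\le R^{PAYG}(p)$. If $z_1>0$, then $b_2<s$, so only class 1 uses PAYG. Thus $a+z_1\le Q_1$ and $ap=au_1$, and (6) applies.

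In the remaining sum, raise each $z_i$ that is below $\min(Q_1,z_n)$ to that level. This makes the $z_i$ positive, preserves their order and the bounds $z_i\le Q_i$, and does not lower the sum. The coefficient of $u_2$ is $g(z_2)$, and that of $u_i$ for $3\le i\le n$ is $g(z_i)-g(z_{i-1})$. These are nonnegative, so (6) lets us replace $u_i$ by $R^*/z_i$. The result is $R^*$ times the sum in (5). ∎

**Corollary 1.** *Let $n\ge2$. For an $M/M/k$ spot market, $\Gamma_n=2+(n-2)k/(k+1)$. For any number of parallel $M/M/1$ queues, $\Gamma_n=(n+2)/2$.*

*Proof.* Put $\rho=z/k$. By (1),
$$\frac{zL'(z)}{L(z)}=k+\frac1{1-\rho}-\frac{zD'(z)}{D(z)}\le\frac{k+1}{1-\rho}.$$
It follows that $\gamma(0+)=k/(k+1)$ and $\gamma(k-)=1$, and that
$$\gamma(z)(1-\rho)\le\frac{(k+\rho)(1-\rho)}{k+1}\le\frac k{k+1}.$$
So the term $i=n$ in (5) is at most $1$, and each of the other $n-2$ terms is at most $k/(k+1)$. All these bounds are approached by taking $z_n=k-\varepsilon$ and $z_i=\varepsilon^{n-i}$ for $i<n$, with $\varepsilon\to0$.

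Parallel $M/M/1$ queues differ from the case $k=1$ only by a rescaling of $z$, which leaves (5) unchanged. ∎

In the extremal markets, each class could supply revenue $R^*$. The top class does so through PAYG, and the bottom class does so by bidding for a nearly saturated queue. The classes between them see light traffic, where a fraction $1/(k+1)$ of what they give up is lost to delay.

## 5 Revenue Comparisons

In those markets, waiting costs grow much faster than net values from one class to the next. We now give conditions under which the gain stays bounded. Let
$$H_i(x)=F_i(v_ix),\qquad 0\le x\le1,$$
be the cdf of the *relative cost* $c/v_i$.

**Assumption 1.** *Each $H_i$ is log-concave on $(0,1]$.*

**Assumption 2.** *For $i<j$, the ratio $H_i/H_j$ is nonincreasing on $(0,1]$.*

Let $h_i$ be the left derivative of $\ln H_i$, that is, the reversed hazard rate. Together, the assumptions say that each $h_i$ is nonincreasing and that $h_1\le\dots\le h_n$. They hold in the following two settings.

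- *Proportional markets*, in which all $H_i$ equal one *shape* $H$, provided $H$ is log-concave. Examples are uniform shapes, truncated exponential shapes, and beta shapes with second parameter at least $1$.
- *Scale families*, in which class $i$ has cost $\sigma_i\xi$ before truncation, provided $\ln\xi$ has a log-concave cdf and $v_1/\sigma_1\ge\dots\ge v_n/\sigma_n$. If $G$ is the cdf of $\xi$, then $\eta(c)=cG'(c)/G(c)$ is nonincreasing, and $h_i(x)=\eta(xv_i/\sigma_i)/x$. This covers gamma, Weibull, lognormal and log-logistic $\xi$. Equal $\sigma_i$ give costs independent of value.

**Theorem 2.** *Under Assumptions 1 and 2, $R^{OPT}\le eR^*$. If in addition each $F_i^{1/\alpha}$ is concave on $[0,v_i]$ for some common $\alpha>0$, then $R^{OPT}\le(1+1/\alpha)^\alpha R^*$.*

For example, nonincreasing densities reduce the factor to $2$. The proof first shows that proportional markets are the worst case.

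**Lemma 3.** *Suppose Assumptions 1 and 2 hold, and let $T$ be a tariff with $R(T)>0$. There is a proportional market with a log-concave shape $H$ in which $T$ earns at least as much as before, and every fixed price earns at most as much as before. If each $H_i^{1/\alpha}$ is concave, so is $H^{1/\alpha}$.*

*Proof.* Delete the classes with $b_i=0$. This leaves $R(T)$ unchanged and cannot raise PAYG revenue. Put $x_i=b_i/v_i=b_i/T(b_i)$. Since $T(c)/c$ is nonincreasing,
$$1\ge x_1\ge\dots\ge x_n>x_{n+1}:=0.$$
Define $h=h_i$ on $(x_{i+1},x_i]$ for each $i$, and $h=h_1$ on $(x_1,1]$. Put
$$H(x)=\exp\Big(-\int_x^1h(y)\,dy\Big).$$
The two assumptions make $h$ nonincreasing. On each piece, $H$ is a constant multiple of some $H_i$. Thus $H$ is a log-concave cdf with $H(0)=0$ and a positive density. Concavity of the $1/\alpha$ powers is inherited on each piece, and it is preserved at the junctions because $h$ can only jump down.

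For each $i$, we have $h\ge h_i$ to the left of $x_i$ and $h\le h_i$ to its right. So $H/H_i$ is largest at $x_i$. Setting $\tilde\lambda_i=\lambda_iH_i(x_i)/H(x_i)$ gives
$$\tilde\lambda_iH(x)\le\lambda_iH_i(x)\quad\text{for all }x,\qquad\text{with equality at }x_i.\tag{8}$$

Take the market with values $v_i$, rates $\tilde\lambda_i$ and shape $H$. By (8), demand at each fixed price is no larger than before. Also by (8), each interval of costs with right endpoint $b_i$ contains at least as much class $i$ traffic as before. Since $m_T$ is nondecreasing, the set $\{c<b_i:m_T(c)>y\}$ is such an interval for every $y\ge0$. Integrating over $y$ shows that $T$ earns at least as much from class $i$. ∎

In a proportional market, a tariff can be replaced by a random price. We allow the price $\infty$, at which nothing is sold.

**Lemma 4.** *Consider a proportional market with shape $H$, and let $\xi\sim H$. For each tariff $T$ there is a random price, depending only on $T$ and $H$, whose expected revenue from each class is at least $H(\mathbb E\xi)$ times that of $T$.*

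*Proof.* Put $\theta=1-\mathbb E\xi$. A job with value $v$ and relative cost $x$ has payoff
$$\varphi_x(v)=[v-T(xv)]^+.$$
This is convex in $v$, vanishes at $0$, and has slopes in $[0,1-x]$.

Fix $v>0$. For all but countably many $x$, the function $\varphi_x$ is differentiable at $v$. Then $v\varphi_x'(v)$ equals $v-xvT'(xv)$ if the job is served, and $0$ otherwise. So the job pays $v\varphi_x'(v)-\varphi_x(v)$.

Let $\Phi(v)=\mathbb E\varphi_\xi(v)$. By dominated convergence, $\Phi$ is differentiable on $(0,\infty)$. Its derivative is nondecreasing, continuous, and lies in $[0,\theta]$. Hence there is a random variable $\tau\in[0,\infty]$, independent of the jobs, with
$$\Pr(\tau\le v)=\Phi'(v)/\theta\qquad(v>0).\tag{9}$$
Under $T$, the revenue per arrival of value $v$ is
$$v\Phi'(v)-\Phi(v)=\mathbb E\big[\theta\tau\,\mathbf 1\{\tau\le v\}\big].$$

Post the price $\theta\tau$. If $\tau\le v$ and $\xi\le\mathbb E\xi$, the job has net value at least $\theta v\ge\theta\tau$, so it buys. The second event has probability $H(\mathbb E\xi)$ and is independent of $\tau$. ∎

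*Proof of Theorem 2.* Fix $T$ with $R(T)>0$. A random price earns no more than the best fixed price, so Lemmas 3 and 4 give $R^*\ge H(\mathbb E\xi)R(T)$. Since $H(\xi)$ is uniform on $[0,1]$, Jensen's inequality gives
$$\ln H(\mathbb E\xi)\ge\mathbb E\ln H(\xi)=-1.$$
If $H^{1/\alpha}$ is concave, it gives $H(\mathbb E\xi)^{1/\alpha}\ge\mathbb E\big[H(\xi)^{1/\alpha}\big]=\alpha/(\alpha+1)$. ∎

Next consider *power-law markets*, in which $F_i(c)=(c/v_i)^\alpha$. These are proportional. They also describe costs independent of value, because each $F_i$ is a truncation of $F_1$.

**Theorem 3.** *Fix $\alpha>1$. Over power-law markets with any number of classes, values and rates,*
$$\sup\frac{R^{OPT}}{R^*}=K_\alpha:=\frac{(1+1/\alpha)^\alpha}{(1+\alpha)^{1/\alpha}}.$$
*The supremum of $R^H(p)/R^*$ is also $K_\alpha$ if the waiting-time function may be chosen along with the market.*

The proof is in Appendix B. We have $K_2\approx1.30$ and $K_5\approx1.74$, and $K_\alpha\to e$ as $\alpha\to\infty$. So the constant $e$ is tight both for proportional costs and for independent costs.

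## 6 Welfare Analysis

The welfare of a class is the value of its served jobs minus their waiting costs. The random price of Lemma 4 approximates this as well.

**Theorem 4.** *Consider a proportional market with a log-concave shape. For each delay mechanism there is a random price under which the expected revenue and the expected welfare of every class are both at least $1/e$ of their values under the mechanism. No larger constant holds for all such markets.*

*Proof.* Use the notation of Lemma 4. By (9), the welfare per arrival of value $v$ under the mechanism is
$$v\Phi'(v)=\theta v\Pr(\tau\le v).$$
Under the price $\theta\tau$, a job buys and contributes at least $\theta v$ whenever $\tau\le v$ and $\xi\le\mathbb E\xi$. Other buyers contribute nonnegative amounts. Since $H(\mathbb E\xi)\ge1/e$, this proves the welfare bound, and Lemma 4 gives the revenue bound. Theorem 3 shows that the constant cannot be raised. ∎

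In these markets, it follows that for each nonnegative weighted sum of revenue and welfare, some deterministic price attains $1/e$ of the optimum over delay mechanisms.

## 7 Relaxing Model Assumptions

### 7.1 Reserve Prices

Theorem 2 already allows reserve prices. Corollary 1 is also unchanged by them.

A reserve $r\ge p$ empties the spot market. A reserve $r<p$ adds $r$ to $T$ in (2), as in [1, Section 7.2], and adds $rz(0)$ to (4). Delete the classes with $v_i\le r$. If only one class remains, revenue is at most $u_1Q_1\le R^*$. Otherwise, the last term of (7) becomes
$$rz_n+g(z_n)(u_n-r)\le z_nu_n.$$
The rest of the proof then gives (5) as an upper bound, with $\gamma(z_n)$ replaced by $1$. Corollary 1 used only $\gamma(z_n)\le1$, and its value increases with $n$.

### 7.2 Dropping One Distributional Assumption

Truncated normal distributions are log-concave. Theorem 1 and Corollary 1 therefore show that Assumption 1 alone gives no constant bound.

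Every proportional market satisfies Assumption 2. Take the shape
$$H(x)=\frac{\varepsilon x}{1-(1-\varepsilon)x}.$$
Then $yH(1-y)\le\varepsilon$ and $H(1/w)=\varepsilon/(w-1+\varepsilon)$. Lemma 6 in Appendix B, with $\bar w=2$ and $x(w)=1/2$, gives
$$\sup R^{OPT}/R^*\ge\tfrac12\big(\ln(1/\varepsilon)-1\big).$$
So Assumption 2 alone gives no constant bound either.

### 7.3 Random Rejection

Suppose the provider may reject jobs at random, independently of their service times. An outcome is then a triple $(q,w,m)$, where $q\in[0,1]$ is the probability of service and $w\ge q$. The payoff is $qv-cw-m$.

**Theorem 5.** *Suppose Assumption 1 holds and $H_1\ge\dots\ge H_n$ pointwise. Every incentive compatible, individually rational mechanism with random rejection earns at most $3R^*$.*

The ordering here is implied by Assumption 2.

*Proof.* Fix a quantile $\omega\in(0,1)$. Consider the class $i$ job with cost $c_i=F_i^{-1}(\omega)$, net value $u_i=v_i-c_i$ and outcome $(q_i,w_i,m_i)$. By the ordering, $u_i$ decreases with $i$ and $c_i/u_i$ is nondecreasing in $i$.

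Put $y_i=q_i-(w_i-q_i)c_i/u_i\le1$. Job $i$ has payoff $y_iu_i-m_i$, and it obtains at least $y_ju_i-m_j$ by imitating a job $j>i$. Let $Y_i=\max(0,y_i,\dots,y_n)$ and $Y_{n+1}=0$. We claim that
$$m_i\le\sum_{j\ge i}u_j(Y_j-Y_{j+1}).$$
If $Y_{i+1}=0$, this follows from individual rationality. Otherwise $Y_{i+1}=y_j$ for some $j>i$. Incentive compatibility then gives $m_i\le u_i(Y_i-Y_{i+1})+m_j$, and the claim follows by downward induction.

Let $\Lambda_j=\lambda_1+\dots+\lambda_j$. Since $Y_1\le1$, the claim gives
$$\sum_i\lambda_im_i\le\max_j\Lambda_ju_j(\omega).$$
The fixed price $u_j(\omega)$ sells to at least a fraction $\omega$ of each class $i\le j$. So $\Lambda_ju_j(\omega)\le R^*/\omega$.

For $\omega<1/e$ there is a better bound. The function $-\ln F_j(v_j-u)$ is convex in $u$ and vanishes at $0$, so $u_j(\omega)\le u_j(1/e)\ln(1/\omega)$. Hence $\Lambda_ju_j(\omega)\le eR^*\ln(1/\omega)$. Integrating over $\omega$, revenue is at most
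$$R^*\Big(e\int_0^{1/e}\ln\frac1\omega\,d\omega+\int_{1/e}^1\frac{d\omega}\omega\Big)=3R^*.\qquad∎$$

## 8 Discussion and Future Work

The experiments in [1] suggest that a provider loses little by posting one price. Without distributional assumptions, the loss can grow linearly with the number of classes, even against an ordinary $M/M/k$ priority auction. Under Assumptions 1 and 2 it is at most a factor $e$, whatever the queue or menu.

Three questions remain open. The hybrids that approach $e$ use waiting-time functions fitted to the market, so the best constant under these assumptions for a given $M/M/k$ queue may be smaller. We do not know whether the constant $3$ in Theorem 5 is tight. We also do not know whether Theorem 4 extends beyond proportional markets, since the reduction in Lemma 3 controls revenue but not welfare.

## Appendix A. Proof of the Lower Bound in Theorem 1

**Step 1: Choosing the classes.** By continuity, it suffices to consider $0<z_2<\dots<z_n<\kappa$. Take $a>0$ small and put $z_1=a^2<z_2$. Set $Q_0=u_{n+1}=c_{n+1}=0$, and for $1\le i\le n$ define
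$$Q_i=a+z_i,\quad q_i=Q_i-Q_{i-1},\quad u_i=\frac1{Q_i},\quad c_i=c_{i+1}+\frac{u_i-u_{i+1}}{L'(z_i)}.$$
For small $\delta>0$, let $\phi_i$ be the normal density with mean $c_i$ and standard deviation $\delta^2$. Class $i$ jobs with cost $c$ will arrive with intensity $q_i\phi_i(c)$.

**Step 2: Constructing the equilibrium.** Let $s_i=c_i+\delta$ for $i\ge2$, and let $s_1$ be the $z_1/q_1$ quantile of $\phi_1$. Then $s_1=c_1+O(\delta^2)$, so $s_n<\dots<s_1<c_1+\delta$. Put
$$z(c)=\sum_iq_i\int_{\min(c,s_i)}^{s_i}\phi_i(t)\,dt\le z_n,\qquad T(c)=\int_0^cW(z(t))\,dt.$$
Choose $v_i=T(c_i+\delta)$ and $p=T(s_1)-s_1$. Obtain $\lambda_i$ and $F_i$ by restricting $q_i\phi_i$ to $[0,v_i]$. Since $s_i\le v_i$, (2) holds. Also $T(s_1)=p+s_1<v_1$, while $T(s_i)=v_i<p+s_i$ for $i\ge2$. So (3) holds.

**Step 3: Taking limits.** As $\delta\to0$, $z(c)$ tends to $z_i$ on $(c_{i+1},c_i)$ and to $0$ beyond $c_1$. Hence $v_i\to c_i+u_i$ and $p\to u_1$, and the arrival rate into PAYG tends to $a$. By (4) and bounded convergence,
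$$R^H(p)\to au_1+\sum_{i=1}^ng(z_i)(u_i-u_{i+1}).$$
Net values stay bounded, and those of class $i$ converge in distribution to $u_i$. Therefore $\limsup R^*\le\max_iu_iQ_i=1$.

Finally let $a\to0$. Then $au_1\to1$, the term $i=1$ is nonnegative, and the other terms tend to those of (5). ∎

## Appendix B. Proof of Theorem 3

Put $\zeta=(1+\alpha)^{1/\alpha}\in(1,2)$ and $\beta=\zeta/(1+\alpha)$. We begin with two lemmas.

**Lemma 5.** *For $t\ge r\ge0$,*
$$t^\alpha-r^\alpha\le K_\alpha\,\alpha\beta\,(t-\beta r)^\alpha,\qquad t^{\alpha-1}(t-r)\le K_\alpha(t-\beta r)^\alpha.$$

*Proof.* By homogeneity and continuity, take $r=1$. The derivative of $(t^\alpha-1)/(t-\beta)^\alpha$ has the sign of $1-\beta t^{\alpha-1}$. So the maximum is at $t=\zeta$, where the ratio is
$$\frac{\alpha}{(\zeta-\beta)^\alpha}=\frac{\alpha(1+1/\alpha)^\alpha}{1+\alpha}=K_\alpha\alpha\beta.$$
For the second inequality, use $\beta\le2/(1+\alpha)$ and the weighted AM–GM inequality:
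$$t-\beta\ge\frac{\alpha}{1+\alpha}\Big[\frac{\alpha-1}\alpha\,t+\frac1\alpha\,2(t-1)\Big]\ge\frac\alpha{1+\alpha}\big[2t^{\alpha-1}(t-1)\big]^{1/\alpha}.$$
Raise this to the power $\alpha$ and use $\zeta\le2$. ∎

**Lemma 6.** *Let $H$ be any shape. Let $x(w)$ be continuous on $[1,\bar w]$, with $0<x(w)\le1/w$. Over proportional markets with shape $H$,*
$$\sup\frac{R^{OPT}}{R^*}\ge\frac{\int_1^{\bar w}x(w)\big[H(1/w)-H(x(w))\big]\,dw}{\max_yyH(1-y)}.$$

*Proof.* Fix a grid $\bar w=w_0>\dots>w_n=1$ and a large number $B$. Index the classes in increasing order of value, with values $B^j$ and rates $B^{-j}$ for $j=1,\dots,n$.

With $\psi(y)=yH(1-y)$, a fixed price $p$ earns $\sum_j\psi(pB^{-j})$. Since $\psi(y)\le y$, and $\psi(y)=0$ for $y\ge1$,
$$R^*\le\max\psi+1/(B-1).$$

Put $c_0=0$ and $c_j=x(w_{j-1})B^j$, which increases with $j$ when $B$ is large. Let $T(0)=0$. Give $T$ slope $w_{j-1}$ on $(c_{j-1},c_j)$, and slope $1$ beyond $c_n$. A served job with cost above $c_j$ pays at least
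$$m_j=\sum_{l\le j}c_l(w_{l-1}-w_l).$$
Also $T(c)\le m_{j-1}+w_{j-1}c$, where $m_0=0$. So class $j$ is served at least up to cost $(B^j-m_{j-1})/w_{j-1}$. As $B\to\infty$ we have $m_{j-1}/B^j\to0$, and therefore
$$\liminf R(T)\ge\sum_j(w_{j-1}-w_j)\,x(w_{j-1})\big[H(1/w_{j-1})-H(x(w_{j-1}))\big].$$
Refining the grid gives the integral. ∎

**Step 1: Reduction to finite menus.** Any tariff is the decreasing limit, on $(0,\infty)$, of minima of finitely many of its tangents. Their slopes converge wherever the limit is differentiable. Participation and payments therefore converge almost everywhere, and payments are at most $v_1$. By bounded convergence, it suffices to prove the upper bound for piecewise linear $T$.

Let $T$ have slope $w_j$ on $(c_{j-1},c_j)$, where $w_1>\dots>w_J\ge1$ and $0=c_0<\dots<c_J=\infty$. Put $w_0=\infty$.

**Step 2: The upper bound.** For $w\in[w_{j+1},w_j)$ with $0\le j<J$, let $T_w$ agree with $T$ on $[0,c_j]$ and continue with slope $w$. Then $T_{w_J}=T$. The revenue $R(T_w)$ is continuous and piecewise continuously differentiable in $w$, and it tends to $0$ as $w\to\infty$.

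Fix $w$ inside one of these intervals. Write $c=c_j$ and $m=T(c)-wc$. Consider a class with value $v$, and omit its weight $\lambda v^{-\alpha}$. If $v\le T(c)$, its revenue is constant on the interval. Otherwise its revenue is a constant plus
$$m(y^\alpha-c^\alpha),\qquad y=\frac{v-m}{w}\in(c,v].$$
Here $dm/dw=-c$ and $dy/dw=-(y-c)/w$. Put $r=wc$ and $t=wy=v-m$. By Lemma 5, the negative of the derivative of this revenue is
$$w^{-\alpha-1}\big[r(t^\alpha-r^\alpha)+\alpha m\,t^{\alpha-1}(t-r)\big]\le K_\alpha\,\alpha w^{-\alpha-1}\,P\,(v-P)^\alpha,$$
where $P=m+\beta wc$.

The price $P$ is the same for every class. Restoring the weights and summing gives
$$-\frac{d}{dw}R(T_w)\le K_\alpha\,\alpha w^{-\alpha-1}R^{PAYG}(P)\le K_\alpha\,\alpha w^{-\alpha-1}R^*.$$
Integrating over $[w_J,\infty)\subseteq[1,\infty)$ yields $R(T)\le K_\alpha R^*$.

**Step 3: The lower bound.** Apply Lemma 6 with $H(x)=x^\alpha$ and $x(w)=1/(\zeta w)$, and let $\bar w\to\infty$. The numerator tends to
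$$\frac{1-\zeta^{-\alpha}}{\alpha\zeta}=\frac1{(1+\alpha)\zeta}.$$
The denominator is $\alpha^\alpha/(1+\alpha)^{1+\alpha}$. Their ratio is $K_\alpha$.

**Step 4: Realization by a hybrid.** Let $s$ be the last breakpoint of a tariff used in Step 3, and let $v_1$ again denote the largest value. This tariff has $T(0)=0$ and slope $1$ beyond $s$. For large $B$ it has $T(s)<v_1$, because $T(s)/v_1\to1/\zeta$.

Approximate $T'$, boundedly and almost everywhere, by continuous functions that decrease strictly on $[0,s]$ and equal $1$ from $s$ on. Their integrals from $0$ are tariffs whose revenues converge to $R(T)$. So we may assume that $T$ has this form, still with $T(s)<v_1$.

Put $p=T(s)-s$ and $s_i=\min(b_i,s)$, and define $z(c)$ by the first formula in (2). It is continuous and decreases strictly to $0$ on $[0,s]$. Hence $W(z(c))=T'(c)$ defines a continuous, strictly increasing function on $[0,z(0)]$ with $W(0)=1$. Extend it beyond $z(0)$ to a waiting-time function. Then (2) and (3) hold, so $R^H(p)=R(T)$ by Lemma 2. ∎
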